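# Bounding the Greedy Strategy for Scalar Gaussian Measurements with Arbitrary Time-Varying Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal is measured over $K$ stages. Each stage uses one linear measurement from a fixed compact action set, with repetition allowed, and adds independent Gaussian noise whose variance depends on the stage. The objective is the information gain. For arbitrary noise variances, the best guarantee we know of for the greedy strategy is $1/2$ of the optimum. We prove that with scalar measurements it attains at least $1/1.58>1-e^{-1}$ of the optimum, for every prior covariance, action set, horizon, and sequence of variances. Neither string submodularity nor GO-concavity is assumed, and the factor cannot be raised to $0.677$. For scalar measurements we also prove an asymptotically sharp additive bound, which shows that the greedy strategy approaches optimality as the information per stage grows. With two-dimensional measurements, the worst-case factor is exactly $1/2$, even when the variances are nondecreasing.

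## I. Introduction

The quality of a sensor often changes while it is in use, as batteries drain or links fade. The value of a measurement then depends on when it is taken, and measurement design becomes an optimization over strings.

Let $x\in\mathbb R^n$ have prior distribution $\mathcal N(0,P_0)$ with $P_0\succ0$. Let the action set $\mathbb A$ be a nonempty compact set of $d\times n$ matrices. At stage $j$ we choose $A_j\in\mathbb A$ and observe
$$y_j=A_jx+w_j,\qquad w_j\sim\mathcal N(0,\sigma_j^2I),\quad\sigma_j>0.$$
The noises are independent of each other and of $x$, and actions may be repeated. With $f(M)$ denoting the information gain of a string $M$ of actions, the problem is
$$\text{maximize } f(M)\quad\text{subject to } M\in\mathbb A^*,\ |M|\le K.\tag{1}$$

The greedy strategy takes the most informative measurement at each stage. If all the variances are equal, the order of the actions is irrelevant and submodularity gives the factor $1-e^{-1}$ [3], [7], [13]. If they differ, the general guarantee falls to $1/2$ [4], [5].

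Recovering $1-e^{-1}$ in this problem is a main application of string submodularity in Zhang *et al.* [2] and in Liu, Chong, and Pezeshki [1]. Both require nondecreasing variances and treat a specific family of diagonal matrices. This leaves open which conditions the bound actually needs.

We show that, for general action sets, the deciding parameter is the measurement dimension $d$.

- If $d=1$, the greedy string $G_K$ and the optimal string $O_K$ always satisfy $f(O_K)\le1.58\,f(G_K)$. No condition on $P_0$, $\mathbb A$, or the variances is added to the model above (Theorem 3).
- If $d=1$, then also $f(O_K)-f(G_K)\le\frac K2\big(1+\log(1+2f(G_K)/K)\big)$ (Theorem 4).
- The worst-case factor for $d=1$ is below $0.677$, and the additive bound is asymptotically sharp (Theorem 5).
- If $d\ge2$, the worst-case factor is exactly $1/2$, even with nondecreasing variances and $K=3$ (Theorem 6).

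Our proof does not splice the greedy and optimal strings together. Instead, it follows the spectrum of the covariance of the optimal measurements as the greedy measurements are taken.

## II. Review of Related Work

We first fix notation and then recall the known bounds. All logarithms are natural.

### A. Strings and Information Gain

After the actions $(A_1,\ldots,A_k)$, the posterior covariance and the information gain are
$$P_k=\Big(P_0^{-1}+\sum_{j=1}^k\sigma_j^{-2}A_j^TA_j\Big)^{-1},\qquad f((A_1,\ldots,A_k))=\frac12\log\frac{\det P_0}{\det P_k}.$$
A string $G_K=(g_1,\ldots,g_K)$ is *greedy* if each $g_j$ maximizes $f((g_1,\ldots,g_{j-1},g))$ over $g\in\mathbb A$. Ties may be broken arbitrarily. We write $G_i$ for its prefix of length $i$, $O_K=(o_1,\ldots,o_K)$ for a solution of (1), and $\oplus$ for concatenation.

Following [1], $f$ is *$K$-submodular* if, on strings of length at most $K$, the gain from appending an action is nonnegative and does not increase when the preceding string is extended. It is *$K$-GO-concave* if, for $1\le i<K$,
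$$f\big(G_i\oplus(o_{i+1},\ldots,o_K)\big)\ge\frac iKf(G_i)+\Big(1-\frac iK\Big)f(O_K).$$

### B. Bounds for the Greedy Strategy

Building on Streeter and Golovin [6] and on [2], Liu, Chong, and Pezeshki proved the following.

**Theorem 1** ([1]). *If $f$ is $K$-submodular and $K$-GO-concave, then $f(G_K)\ge(1-(1-1/K)^K)f(O_K)$.*

They apply it to (1) with $P_0=I$, nondecreasing variances, and $\mathbb A=\{\mathrm{Diag}(\sqrt t,\sqrt{1-t}):t\in[0.5,1]\}$. This removes a requirement in [2] that the variances also lie in a narrow interval. For general action sets, the following is known.

**Theorem 2** ([3]–[5], [7], [13]). *In every instance of (1), $f(G_K)\ge\frac12f(O_K)$. If $\sigma_1=\cdots=\sigma_K$, then $f(G_K)\ge(1-(1-1/K)^K)f(O_K)$.*

E. Liu, Chong, and Scharf [8] give conditions under which greedy scalar measurements are exactly optimal in stationary noise. Van Over *et al.* [9] give computable, instance-dependent bounds for general string problems. In the noiseless analogue of (1), greedy selection of $K$ vectors is within a factor $K!$ of the maximum volume [10].

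Two tools below have precedents. Bounding a log-determinant through the largest prediction variance goes back to Kiefer and Wolfowitz [12]. Hadamard matrices are used to build hard instances for greedy determinant maximization in [11].

## III. Main Results

Until Theorem 6 we take $d=1$ and write actions as vectors, so that $y_j=a_j^Tx+w_j$. We assume that some action is nonzero, since otherwise $f\equiv0$.

Let $P_j$ be the posterior covariance after $G_j$, and put
$$r_j=g_j^TP_{j-1}g_j=\max_{a\in\mathbb A}a^TP_{j-1}a,\qquad s_j=r_j/\sigma_j^2.$$
Then $2f(G_K)=\sum_j\log(1+s_j)$. By the Cauchy–Schwarz inequality,
$$P_j=P_{j-1}-\frac{P_{j-1}g_jg_j^TP_{j-1}}{\sigma_j^2+r_j}\succeq\frac{P_{j-1}}{1+s_j}.\tag{2}$$
In particular, $r_1\ge\cdots\ge r_K>0$.

We need four functions. Fix a parameter $\mu\in[0,1)$, and let $q\in(0,1]$ and $u,\xi,s,y>0$.

i. $\psi(u)=u-1$ for $u\le1$ and $\psi(u)=\log u$ for $u\ge1$. This function is concave, and $\log u\le\psi(u)\le u-1$.

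ii. $D_q(\xi)=\xi\,(\psi'(\mu+\xi)-q)=\min\{\xi,\ \xi/(\mu+\xi)\}-q\xi$. This function is also concave.

iii. $\displaystyle c(s,q)=\sup_{\xi>0}\int_\xi^{(1+s)\xi}D_q(t)\,\frac{dt}t$. Note that $c(s,1)=0$.

iv. $\displaystyle B(y)=\min_{t>0}\,\{\max(t,\mu)+ty-1-\log t\}$. This function is nondecreasing.

The first lemma bounds the optimum by a sum with one term for each greedy stage.

**Lemma 1.** *Let $0=q_0<q_1\le\cdots\le q_K=1$ and $\theta=\sum_j(q_j-q_{j-1})r_j$. Then*
$$2f(O_K)\le\sum_{j=1}^K\Big[B(\theta/\sigma_j^2)+c(s_j,q_j)\Big].$$

*Proof.* We begin with a single update. Let $Y\succ0$ and $Y'=Y-zz^T\succeq Y/(1+s)$. We claim that
$$\operatorname{tr}\psi(\mu I+Y)-\operatorname{tr}\psi(\mu I+Y')\le q(\operatorname{tr}Y-\operatorname{tr}Y')+c(s,q).\tag{3}$$

The ordered eigenvalues $\lambda_i$ of $Y$ and $\lambda_i'$ of $Y'$ interlace. Hence the intervals $[\lambda_i',\lambda_i]$ have disjoint interiors. Let $E$ be their union.

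At most one eigenvalue of $Y^{-1/2}Y'Y^{-1/2}$ differs from $1$, and it is at least $1/(1+s)$. Therefore
$$\int_E\frac{dt}t=\log\frac{\det Y}{\det Y'}\le\log(1+s).$$
Inequality (3) says that $\int_ED_q(t)\,dt/t\le c(s,q)$. For $q=1$ this is immediate, because $D_1\le0$.

For $q<1$, the function $D_q$ increases from $0$ near the origin, is positive on $(0,1/q-\mu)$, and vanishes at $1/q-\mu$. By continuity, some interval $J=[\xi,(1+s)\xi]$ has the same value $\beta\ge0$ of $D_q$ at both ends. By concavity, $D_q\ge\beta$ on $J$ and $D_q\le\beta$ elsewhere. Thus
$$\int_ED_q\frac{dt}t\le\beta\log(1+s)+\int_J(D_q-\beta)\frac{dt}t=\int_JD_q\frac{dt}t\le c(s,q),$$
which proves (3).

Now let $X_j$ be the $K\times K$ matrix with entries $o_k^TP_jo_l/(\sigma_k\sigma_l)$. Then
$$2f(O_K)=\log\det(I+X_0),\qquad (X_{j-1})_{kk}\le r_j/\sigma_k^2.\tag{4}$$
Choose $t_1,\ldots,t_K,\delta>0$. Let $T=\mathrm{Diag}(t_k)$ and
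$$Y_j=T^{1/2}X_jT^{1/2}+\mathrm{Diag}\big(\max(t_k,\mu)-\mu+\delta\big).$$
Since $\mu I+Y_0\succeq T^{1/2}(I+X_0)T^{1/2}$,
$$2f(O_K)+\sum_k\log t_k\le\log\det(\mu I+Y_0)\le\operatorname{tr}\psi(\mu I+Y_0).$$

By (2), inequality (3) applies to $Y_{j-1}$ and $Y_j$ with $s=s_j$ and $q=q_j$. Sum it over $j<K$, and use $\psi(u)\le u-1$ for $Y_{K-1}$. This gives
$$\begin{aligned}
\operatorname{tr}\psi(\mu I+Y_0)-\sum_{j=1}^Kc(s_j,q_j)
&\le K(\mu-1)+\operatorname{tr}Y_{K-1}+\sum_{j<K}q_j(\operatorname{tr}Y_{j-1}-\operatorname{tr}Y_j)\\
&=K(\mu-1)+\sum_{j=1}^K(q_j-q_{j-1})\operatorname{tr}Y_{j-1}\\
&\le\sum_{k=1}^K\Big[\max(t_k,\mu)-1+\delta+t_k\theta/\sigma_k^2\Big].
\end{aligned}$$
The last step uses (4). Let $\delta\to0$ and minimize over each $t_k$. ∎

The next two lemmas concern scalar functions only.

**Lemma 2.** *With $z_u=(1+uqs)/(1+s)$,*
$$c(s,q)\le\sup_{u\ge1}\Big\{-\log z_u-\frac\mu u(1-z_u)\Big\}.$$

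*Proof.* The integral in the definition of $c$ equals
$$\Delta=\psi(\mu+(1+s)\xi)-\psi(\mu+\xi)-qs\xi.$$

Suppose $\mu+\xi\le1$. Since $z_1\le1$, the tangent to $\psi$ at $1/z_1$ gives $\psi(v)\le z_1v-1-\log z_1$ for all $v>0$. Substituting this for the first term, the terms in $\xi$ cancel, and $\Delta\le-\log z_1-\mu(1-z_1)$.

Otherwise put $u=\mu+\xi>1$ and $v=(\mu+(1+s)\xi)/u$. Then
$$\Delta=\log v-qs\xi\le z_uv-1-\log z_u-qs\xi=-\log z_u-\frac\mu u(1-z_u).\qquad∎$$

**Lemma 3.** *Let $\mu=1/3$ and $\tau(q)=1.96\,q^{0.42}e^{-q/3}$. For all $q\in(0,1]$ and $s>0$,*
$$B(\tau(q)s)+c(s,q)\le1.58\log(1+s).$$

*Proof.* Write $\tau=\tau(q)$, $y=\tau s$, and $L=\log(1+s)$. For $\mu=1/3$,
$$B(y)=\begin{cases}\log(1+y),&y\le2,\\ \log3+(y-2)/3,&2\le y\le3,\\ \log y+1/3,&y\ge3.\end{cases}$$

*Case 1: $y\ge3$.* By Lemma 2, it suffices to show that for every $u\ge1$,
$$R:=\log(\tau s)-\log(1+uqs)-0.58L+\frac13\Big(1-\frac1u\Big)+\frac{z_u}{3u}\le0.$$
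We have
$$\frac{z_u}{3u}\le\frac1{3(1+s)}+\frac q3,\qquad L\ge\log s+\frac1{1+s},\qquad1-\frac1u\le\log u.$$
The weighted arithmetic–geometric mean inequality gives
$$1+uqs\ge\frac{(uqs)^{0.42}}{0.58^{0.58}\,0.42^{0.42}}\ge1.97\,(uqs)^{0.42}.$$
Substituting these four estimates and the definition of $\tau$, we obtain
$$R\le\log\frac{1.96}{1.97}-\Big(0.42-\frac13\Big)\log u-\frac{0.58-1/3}{1+s}<0.$$

*Case 2: $y\le3$.* Here we use $c(s,q)\le L\max D_q$. Let $v=\sqrt q$. If $q\ge\mu$, the maximum of $D_q$ is at $\xi=1-\mu$ and equals $(1-\mu)(1-q)$. For every $q$, we have $D_q(\xi)\le\xi/(\mu+\xi)-q\xi\le(1-\sqrt{\mu q})^2$. It therefore suffices to prove $B(y)\le\alpha L$, where
$$\alpha=\begin{cases}1.58-(1-v/\sqrt3)^2,&v\le1/\sqrt3,\\[2pt] 1.58-\frac23(1-v^2),&v\ge1/\sqrt3.\end{cases}$$

This follows from two conditions:
$$\text{(a) }\ \tau\le\max(1,\alpha);\qquad\text{(b) }\ B(3)\le\alpha\log(1+3/\tau).$$
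To see why, fix $\tau$ and regard $B(y)$ as a function of $L$. Its derivative is $(y+\tau)/(1+y)$ for $y\le2$ and $(y+\tau)/3$ for $2\le y\le3$.

- If $\tau\le1$, this function is convex on the whole range. The inequality $B\le\alpha L$ holds at $y=0$, and at $y=3$ by (b), so it holds in between.
- If $\tau>1$, Bernoulli's inequality and (a) give $\log(1+\tau s)\le\tau L\le\alpha L$. This settles $y\le2$. Convexity and (b) then settle $2\le y\le3$.

It remains to verify (a) and (b). As a function of $v$, $\tau=1.96\,v^{0.84}e^{-v^2/3}$ is concave on $(0,1]$, because
$$\frac{\tau''}\tau=-\frac{0.1344}{v^2}-1.12-\frac23+\frac{4v^2}9<0.$$
Its tangents at $v=1/3$ and $v=0.7$, with coefficients rounded upward, give
$$\tau\le0.176+1.725v,\qquad\tau\le0.601+0.905v.\tag{5}$$
We also have $B(3)<1.432$.

Suppose $v\ge1/\sqrt3$. By (5),
$$\alpha-\tau\ge\tfrac23v^2-0.905v+0.312>0,$$
since the discriminant is negative. This proves (a). The function $a\mapsto a\log(1+3/a)$ is increasing and $\alpha>1.1$. Hence
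$$\alpha\log(1+3/\tau)\ge\alpha\log(1+3/\alpha)\ge1.1\log(1+3/1.1)>1.44,$$
which proves (b).

Suppose $v\le1/\sqrt3$. On this range $\alpha$ is concave in $v$, so its chord gives $\alpha\ge0.58+0.962v$. If $\tau>1$, the second inequality in (5) forces $v>0.44$. Then $\alpha-\tau\ge0.057v-0.021>0$, which proves (a).

For (b), the function
$$\frac1{\log(1+3/\tau)}=\frac13\int_0^1\tau^{1-t}(\tau+3)^t\,dt$$
is concave in $\tau$, being an average of geometric means. Its tangent at $\tau=1$ is at most $0.3311+0.3903\tau$. The first inequality in (5) now yields
$$\frac{B(3)}{\log(1+3/\tau)}\le1.432\,(0.3311+0.3903\tau)\le0.573+0.965v\le\alpha.\qquad∎$$

We can now prove the main theorem.

**Theorem 3.** *Let $d=1$. For every $P_0$, $\mathbb A$, $K$, and $\sigma_1,\ldots,\sigma_K$ in problem (1), every greedy string satisfies*
$$f(G_K)\ge\frac1{1.58}\,f(O_K)\ge(1-e^{-1})f(O_K).$$

*Proof.* Take $\mu=1/3$. The function $\tau$ increases continuously from $0$ on $(0,1]$, and
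$$\int_0^1\frac{dq}{\tau(q)}=\frac1{1.96}\sum_{m=0}^\infty\frac1{3^m\,m!\,(m+0.58)}=\frac{1.9584\ldots}{1.96}<1.$$
Put $\theta^*=\tau(1)r_K$, and define $q_j$ by $\tau(q_j)=\theta^*/r_j$. Because the $r_j$ are nonincreasing, $0<q_1\le\cdots\le q_K=1$. Because $1/\tau$ is decreasing,
$$\theta=\theta^*\sum_{j=1}^K\frac{q_j-q_{j-1}}{\tau(q_j)}\le\theta^*\int_0^1\frac{dq}{\tau(q)}\le\theta^*.$$
Hence $\theta/\sigma_j^2\le\tau(q_j)s_j$ for every $j$. Lemmas 1 and 3 give
$$2f(O_K)\le\sum_j\big[B(\tau(q_j)s_j)+c(s_j,q_j)\big]\le1.58\sum_j\log(1+s_j)=1.58\cdot2f(G_K).$$
Finally, $1/1.58=0.6329\ldots$ exceeds $1-e^{-1}=0.6321\ldots$. ∎

Another choice of parameters gives a bound that improves as the measurements become more informative.

**Theorem 4.** *Let $d=1$. In every instance of (1), every greedy string satisfies*
$$f(O_K)-f(G_K)\le\frac K2\Big(1+\log\Big(1+\frac{2f(G_K)}K\Big)\Big).\tag{6}$$

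*Proof.* Take $\mu=0$. Then $B(y)=\log(1+y)$, and Lemma 2 gives $c(s,q)\le\log\frac{1+s}{1+qs}$. Lemma 1 becomes
$$f(O_K)-f(G_K)\le\frac12\sum_{j=1}^K\log\frac{1+\theta/\sigma_j^2}{1+q_js_j}.\tag{7}$$
For $\varepsilon>0$, choose $q_j=(r_K/r_j)^{1+\varepsilon}$. As in the previous proof,
$$\theta\le r_K\int_0^1q^{-1/(1+\varepsilon)}\,dq=(1+1/\varepsilon)\,r_K.$$

Put $p_j=r_K/\sigma_j^2$, so that $p_j^{1+\varepsilon}=(q_js_j)\,s_j^\varepsilon$. Convexity of $t\mapsto\log(1+e^t)$ gives
$$(1+\varepsilon)\log(1+p_j)\le\log(1+q_js_j)+\varepsilon\log(1+s_j).$$
Also $\log(1+\theta/\sigma_j^2)\le\log(1+1/\varepsilon)+\log(1+p_j)$. So the $j$th logarithm in (7) is at most $\log(1+1/\varepsilon)+\varepsilon\log(1+s_j)$. Summing,
$$f(O_K)-f(G_K)\le\varepsilon f(G_K)+\frac K2\log(1+1/\varepsilon).$$
Take $\varepsilon=K/(2f(G_K))$. ∎

One family of instances limits how far either bound can be improved.

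**Theorem 5.** *Among instances with $d=1$, a finite action set, and nondecreasing variances:*

1. *there is one with $f(G_K)<0.677\,f(O_K)$;*
2. *for every $\eta>0$, there is one in which the two sides of (6) differ by less than $\eta K$.*

*Proof.* Let $n=K$ be a power of two, let $P_0=I$, and let $H$ be a $K\times K$ Hadamard matrix. Fix $b\ge1$ and define
$$r_j=\Big(\frac{K+1}j\Big)^b\quad(j\le K+1),\qquad s_j=K(r_j-r_{j+1}),\qquad\sigma_j^2=r_j/s_j.$$
Then $\sigma_j^{-2}=K\big(1-(j/(j+1))^b\big)$ decreases in $j$. Bernoulli's inequality gives
$$\frac{Kb}{j+b}\le\sigma_j^{-2}\le\frac{Kb}j.\tag{8}$$
The action set consists of the $2K$ vectors
$$g_j=\sqrt{r_j}\,e_j,\qquad h_k=\sum_{i=1}^KH_{ki}\sqrt{(1+s_i)/K}\;e_i.$$

After $g_1,\ldots,g_{j-1}$, the posterior covariance is diagonal, with entries $1/(1+s_i)$ for $i<j$ and $1$ otherwise. The prediction variance $a^TP_{j-1}a$ then takes the following values.

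- For $a=h_k$, it is $1+\frac1K\sum_{i\ge j}s_i=r_j$.
- For $a=g_i$ with $i\ge j$, it is $r_i\le r_j$.
- For $a=g_i$ with $i<j$, it is less than $\sigma_i^2$, and $\sigma_i^2\le1<r_j$ by (8).

Thus $(g_1,\ldots,g_K)$ is greedy. An arbitrarily small shortening of the $h_k$ makes it the only greedy string.

By (8), $s_j\le b\,((K+1)/j)^{b+1}$. Consequently
$$\limsup_{K\to\infty}\frac{2f(G_K)}K\le\int_0^1\log(1+bt^{-b-1})\,dt\le b+1+\log(1+b).\tag{9}$$

Let $S=\mathrm{Diag}(\sigma_j^2)$, and let $C=H\,\mathrm{Diag}(1+s_i)H^T/K$ be the Gram matrix of the $h_k$. Then $\log\det C=2f(G_K)$. The string $(h_1,\ldots,h_K)$ has value $\frac12\log\det(I+S^{-1}C)$, so
$$2f(O_K)-2f(G_K)\ge\sum_j\log\sigma_j^{-2}+\log\det(I+SC^{-1}).\tag{10}$$
By (8) and Stirling's formula, the first term is at least $K(1+\log b-o(1))$. The second term is nonnegative.

It follows that the two sides of (6) differ by at most
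$$\frac K2\Big(\log\frac{b+2+\log(1+b)}b+o(1)\Big).$$
Taking $b$ large and then $K$ large proves part 2.

For part 1, take $b=1$. Then $\sigma_j^2=(j+1)/K$ and $s_j=K(K+1)/(j(j+1))\ge1$. The integral in (9) equals $\log2+\pi/2$. The matrix $C^{-1}$ has constant diagonal, so
$$\frac1K\operatorname{tr}(SC^{-1})=\Big(\frac1K\sum_j\sigma_j^2\Big)\Big(\frac1K\sum_j\frac1{1+s_j}\Big)\longrightarrow\frac12\Big(1-\frac\pi4\Big).$$
The eigenvalues of $SC^{-1}$ lie in $(0,(K+1)/(2K)]$. Since $\log(1+t)\ge t(1-t/2)$, the second term in (10) is at least $K\big(\frac38(1-\frac\pi4)-o(1)\big)$. Therefore
$$\limsup_{K\to\infty}\frac{f(G_K)}{f(O_K)}\le\frac{\log2+\pi/2}{\log2+\pi/2+1+\frac38(1-\pi/4)}=0.6769\ldots\qquad∎$$

Lemma 1 relies on each update having rank one. The next theorem shows that this restriction is necessary.

**Theorem 6.** *For every $d\ge2$, the infimum of $f(G_K)/f(O_K)$ over instances of (1) with $f(O_K)>0$ is $1/2$. The infimum is unchanged if we require $n=4$, $K=3$, $P_0=I$, four actions, and nondecreasing variances.*

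*Proof.* The lower bound is Theorem 2. For the upper bound, let $N>1$, $\sigma_1^2=1$, and $\sigma_2^2=\sigma_3^2=N$. Choose actions $U,V,W_1,W_2$ with
$$\begin{aligned}
U^TU&=\mathrm{Diag}(N,N,0,0),&V^TV&=\mathrm{Diag}(0,0,N-1,N-1),\\
W_1^TW_1&=\mathrm{Diag}(N^2,0,0,0),&W_2^TW_2&=\mathrm{Diag}(0,N^2,0,0).
\end{aligned}$$
Each needs at most two nonzero rows.

At stage 1, the gains of $U$, $V$, and $W_i$ are $\log(1+N)$, $\log N$, and $\frac12\log(1+N^2)$. So $U$ is the unique greedy choice. After $U$, every action gains at most $\log2$ at each of the two remaining stages. Hence
$$f(G_3)\le\log(1+N)+2\log2.$$
On the other hand, $f((V,W_1,W_2))=\log N+\log(1+N)$. Let $N\to\infty$. ∎

*Remarks*

- The worst-case factor for scalar measurements lies between $0.6329$ and $0.677$. We do not determine its exact value. Theorem 3 gives the horizon-independent factor $1-e^{-1}$; we do not claim the larger factor $1-(1-1/K)^K$ for every $K$.
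- By Theorem 4, for scalar measurements $f(G_K)/f(O_K)\to1$ whenever $f(G_K)/K\to\infty$. The convergence is uniform over all instances.
- The bounds in Lemma 1 and in (7) involve only the noise variances and the numbers $r_j$. They can be evaluated from a single greedy run, without going beyond the horizon.
- Theorem 6 shows that the condition of nondecreasing variances in [1] does not suffice for general action sets. The action set used there is special: $\operatorname{tr}P_K^{-1}$ is fixed, and the greedy strategy keeps $P_j$ a multiple of $I$. It is therefore optimal for any variances.

## IV. Applications

We apply the results to two sensing problems. In both, the greedy action maximizes $a^TP_{j-1}a$. It can thus be chosen without knowing the horizon or the current and future variances. The benchmark $O_K$ may depend on all of these.

### A. Sampling a Random Field over a Fading Link

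Let $x$ be a Gaussian field on $n$ sites. At stage $j$ one site $i$ is queried, and its value is received with independent Gaussian noise of variance $\nu_i^2\sigma_j^2>0$. Here $\nu_i$ describes the site and $\sigma_j$ describes the state of the link. The receiver learns $\sigma_j$ no later than the end of stage $j$.

After rescaling the observations, this is problem (1) with $d=1$ and $\mathbb A=\{e_i/\nu_i\}$. The greedy rule queries the site that maximizes $(P_{j-1})_{ii}/\nu_i^2$. By Theorem 3, for every sequence of link states and at every horizon, it collects at least $1-e^{-1}$ of the information of the best schedule designed with that sequence known in advance.

**Remark 1.** Theorem 1 does not yield this conclusion. Take a single site with unit prior variance, $\nu_1=1$, $\sigma_1^2=10$, and $\sigma_2^2=1$. The second query gains more than the first, so $f$ is not $K$-submodular.

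### B. Compression with a Codebook

In the signal-plus-noise model of [8], a scalar compression has the form
$$y_j=a_j^T(Qx+n_j)+w_j,$$
where $Q$ is a channel matrix. Let the $a_j$ come from any compact codebook of unit vectors. Let $n_j\sim\mathcal N(0,\nu_j^2I)$ and $w_j\sim\mathcal N(0,\omega_j^2)$ be independent, with arbitrary positive variances.

The total noise variance is $\sigma_j^2=\nu_j^2+\omega_j^2$, whichever codeword is used. So the problem is again (1) with $d=1$, with actions $Q^Ta$. Theorems 3 and 4 apply for every channel matrix and codebook, however the two noise levels change over time.

**Remark 2.** For scalar measurements, $K$-GO-concavity can fail even when the variances increase. Let $K=2$, $P_0=I$, and $\sigma_2=1$, with actions
$$(1+\varepsilon)e_1,\qquad e_2,\qquad(1+2\varepsilon)\Big(\tfrac12e_1+\tfrac{\sqrt3}2e_2\Big).$$
Choose $\varepsilon$ small and then $\sigma_1$ small. The greedy string starts with the third action, and the unique optimum is $((1+\varepsilon)e_1,e_2)$. In the limit,
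$$f((g_1,o_2))-f(G_1)\to\tfrac12\log\tfrac54,\qquad f(O_2)-f(G_1)\to\tfrac12\log2.$$
GO-concavity requires the first quantity to be at least half the second, but $5/4<\sqrt2$.

## V. Conclusion

We studied greedy measurement of a Gaussian signal from a fixed action set when the noise variance changes from stage to stage. For scalar measurements, the factor $1-e^{-1}$ holds for every sequence of variances, although both hypotheses of the string-submodular bound can fail. The additive loss per stage grows only logarithmically with the information per stage, and our bound on it is asymptotically sharp. For measurements of dimension two or more, the worst-case factor is $1/2$, even with nondecreasing variances. The exact worst-case factor for scalar measurements, which lies between $0.6329$ and $0.677$, remains open.
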